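\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\begin{document}

\title{On linear regression of a difference of record values on one earlier or later record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all continuous distributions for which the regression of a difference $R_n-R_m$ of record values on a single record value, earlier than $R_m$ or later than $R_n$, is linear. Besides explicit families with at most three parameters, there can be solutions with oscillating terms in the quantile function. These occur for some slope if and only if the covariate is at least three steps away from the difference. For $n=m+1$ we count the oscillating terms at every slope. For example, the regression of $R_{m+1}-R_m$ on $R_{m-3}$ characterizes the Pareto distribution of index $\alpha>1$, up to scale, if and only if $\alpha<21$.\\

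\noindent {\it AMS Subject Classification}. 62E10, 62G30.
\end{abstract}

\section{Introduction and results}

For continuous distributions, linear regression of one record value on another is well understood. After the adjacent case of Nagaraja (1977), it was settled for all lags by Dembi\'nska and Weso{\l}owski (2000); see Cramer et al.\ (2004) for generalized order statistics. The slope determines the distribution up to location and scale. We shall see that a difference of record values behaves otherwise.

Let $R_1<R_2<\ldots$ be the upper record values of an i.i.d.\ sequence with continuous distribution function $F$, and put
\[
g(y)=\inf\{x:F(x)\ge 1-e^{-y}\},\qquad y>0 .
\]
The function $g$ is strictly increasing and determines $F$. We may take $R_j=g(S_j)$, where $S_j$ is the $j$th partial sum of independent standard exponential variables (see Arnold et al.\ (1998)). The exponential distributions correspond to affine $g$, the Weibull distribution of shape $\alpha$ to $g(y)=Ay^{1/\alpha}$, and the Pareto distribution of index $\alpha$ to $g(y)=Ae^{y/\alpha}$.

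Akhundov and Nevzorov (2008) discovered that
\[
E[R_3-R_2\,|\,R_1=u,R_4=v]=\frac{v-u}{3}
\]
holds for the Weibull distribution of shape $1/2$ as well as for the exponential. Yanev and Ahsanullah (2009) took up the general regression
\be\label{two}
E[R_n-R_m\,|\,R_{m-k}=u,R_{n+r}=v].
\ee
We ask what happens when one of the two covariates in (\ref{two}) is removed. Which distributions satisfy
\be\label{later}
E[R_n-R_m\,|\,R_{n+r}]=cR_{n+r}+d\qquad\mbox{a.s.},
\ee
and which satisfy
\be\label{earlier}
E[R_n-R_m\,|\,R_{m-k}]=d-cR_{m-k}\qquad\mbox{a.s.}?
\ee
Throughout, $1\le m<n$, $r\ge1$, and, where $k$ appears, $1\le k\le m-1$. Since $R_n-R_m>0$, no moment assumption is needed. We call $c$ the slope in both equations; the minus sign in (\ref{earlier}) allows a common treatment.

The excluded values $r=0$ and $k=0$ give the problem of Dembi\'nska and Weso{\l}owski. Their main tool, the integrated Cauchy functional equation of Lau and Rao (1982), requires a positive kernel. It also covers (\ref{earlier}) with $c=0$, for which we claim no novelty, but in general the kernels in (\ref{later}) and (\ref{earlier}) are signed. We do not consider covariates lying between $R_m$ and $R_n$.

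Define an integer $p$ (the lag), a number $\nu$, and polynomials $P$ and $Q$ by
\[
\begin{array}{lllll}
\mbox{for (\ref{later}):}& p=r,&\nu=m,&\displaystyle P(z)=\prod_{l=n}^{n+r-1}\Big(1+\frac zl\Big),&\displaystyle Q(z)=\prod_{l=m}^{n-1}\Big(1+\frac zl\Big);\\[5mm]
\mbox{for (\ref{earlier}):}& p=k,&\nu=1,&P(z)=(1+z)^k,&Q(z)=(1+z)^{n-m}.
\end{array}
\]
Put
\[
\chi(z)=\frac1{P(z)}\Big(1-\frac1{Q(z)}\Big),\qquad c^*=\max_{z>0}\chi(z).
\]
We check in Section 2 that on $(-\nu,\infty)$ the equation $\chi(z)=c$ has no root if $c>c^*$, and two simple roots $0<z_1<z_2$ if $0<c<c^*$. It has one double root if $c=c^*$, and one simple root, lying in $(-\nu,0]$, if $c\le0$. In the last two cases we denote the root by $z_1=z_2$. A complex root of $\chi(z)=c$ is called {\it admissible} if
\[
z_1\le\Re z\le z_2\quad\mbox{for (\ref{later})},\qquad\qquad \Re z\ge z_1\quad\mbox{for (\ref{earlier})}.
\]

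{\bf Theorem 1.} {\it Let $F$ be continuous. Equation (\ref{later}), respectively (\ref{earlier}), holds for some $d$ if and only if $c\le c^*$, $g$ is smooth, and for $y>0$
\be\label{form}
yg'(y)=\sum_z\pi_z(\log y)\,y^z,\qquad\mbox{respectively}\qquad g'(y)=\sum_z\pi_z(y)\,e^{-zy}.
\ee
Here $z$ runs over the admissible roots, and $\pi_z$ is a polynomial of degree less than the multiplicity of $z$. Every such sum which is non-negative and not identically zero comes from a continuous $F$.}

\medskip
We say that a solution is {\it oscillating} if a non-real root is present in (\ref{form}). Oscillating solutions exist if and only if some admissible root is non-real. The other solutions have the following functions $g$.
\be\label{table}
\begin{array}{l|l|l}
 &\mbox{equation (\ref{later})}&\mbox{equation (\ref{earlier})}\\ \hline
c<0&\theta-Ay^{z_1}&\theta+Ae^{-z_1y}\\
c=0&\theta+A\log y&\theta+Ay\\
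0<c<c^*&\theta+Ay^{z_1}+By^{z_2}&\theta-Ae^{-z_1y}-Be^{-z_2y}\\
c=c^*&\theta+Ay^{z_1}&\theta-(A+By)e^{-z_1y}
\end{array}
\ee
The constants are restricted only by the requirement that $g$ be strictly increasing. For $\theta+Ay^{z_1}+By^{z_2}$ this means $A,B\ge0$ and $A+B>0$. If $c\ne0$, the regression equals $c(R_{n+r}-\theta)$, respectively $c(\theta-R_{m-k})$.

So Weibull solutions come in pairs: each slope in $(0,c^*)$ is shared by the shapes $1/z_1$ and $1/z_2$. A relative of this family appears in Kirmani and Weso{\l}owski (2005), where a regression of squared spacings leads to minima of independent Weibull variables. Here it is the quantile functions that are added.

Our main result says for which lags the list (\ref{table}) is complete.

\medskip
{\bf Theorem 2.} {\it Consider (\ref{later}) or (\ref{earlier}) for continuous $F$, with any fixed $m<n$.

(i) For $c=0$ there are no oscillating solutions.

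(ii) If $p\le2$, there are none for $c<0$. If $p\ge3$, then (\ref{earlier}) has oscillating solutions for all $c<0$ close to zero, whereas the set of $c<0$ for which (\ref{later}) has them is finite and non-empty.

(iii) If $p\le4$, there are none for $c>0$. If $p\ge5$, both equations have oscillating solutions for all sufficiently small $c>0$.}

\medskip
A threshold at lag five also occurs in Karczewski and Weso{\l}owski (2015), for the injectivity of an operator connected with discrete weak records. There, as here, it reflects the sign of $\cos(2\pi/p)$.

For $n=m+1$, $r=1$ and $c=1/(m+2)$, the roots are $1$ and $m(m+1)$. Thus we have the following corollary, in which $m=1$ gives the shape $1/2$ of Akhundov and Nevzorov.

\medskip
{\bf Corollary 1.} {\it A continuous $F$ satisfies
\[
E[R_{m+1}-R_m\,|\,R_{m+2}]=\frac{R_{m+2}}{m+2}\qquad\mbox{a.s.}
\]
if and only if $g(y)=Ay+By^{m(m+1)}$ with $A,B\ge0$ and $A+B>0$.}

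\medskip
For a difference of consecutive record values we can count the oscillating terms at every slope.

\medskip
{\bf Theorem 3.} {\it Let $n=m+1$ and $J=\lfloor(p-1)/2\rfloor$. There are distinct numbers $\sigma_1,\ldots,\sigma_J>-\nu$, not depending on $c$ and with $(-1)^j\sigma_j>0$, such that the following holds for all $c\le c^*$. The non-real admissible roots are simple, and the number of their conjugate pairs is
\[
\#\{j:z_1\le\sigma_j\le z_2\}\quad\mbox{for (\ref{later})},\qquad\quad
\#\{j:0<z_1/\sigma_j\le1\}\quad\mbox{for (\ref{earlier})}.
\]
In the case of (\ref{earlier}), the equation $\Re(1+ib)^{k+1}=1$ has exactly $J$ positive roots $b$, and the $\sigma_j$ are obtained from them by
\be\label{explicit}
1+\frac1\sigma=\frac{\Im(1+ib)^{k+1}}{b}.
\ee}

Consider (\ref{later}) with $n=m+1$. The condition $z_1\le\sigma_j\le z_2$ means $0<c\le\chi(\sigma_j)$ for even $j$, and $c=\chi(\sigma_j)$ for odd $j$. Hence for $c>0$ the number of pairs is a non-increasing step function of $c$, starting from $\lfloor(r-1)/4\rfloor$. For $c<0$ there are exactly $\lfloor(r+1)/4\rfloor$ slopes with oscillating solutions. At each of them the non-real admissible roots are a single pair $z_1\pm i\tau$, and the solutions are
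\[
g(y)=\theta-Ay^{z_1}[1+\varepsilon\cos(\tau\log y+\varphi)],\qquad A>0,\quad |\varepsilon|\le\frac{|z_1|}{|z_1+i\tau|}.
\]
These are semistable laws for minima. We give two further consequences, with numerical thresholds.

\medskip
{\bf Corollary 2.} {\it Let $\alpha>1$. Among continuous distributions, the identity
\[
E[R_{m+1}-R_m\,|\,R_{m-k}]=\frac{\alpha^k}{(\alpha-1)^{k+1}}\,R_{m-k}\qquad\mbox{a.s.}
\]
characterizes the Pareto distribution of index $\alpha$, up to scale, whenever $k\le2$. For $k=3$ it does so if and only if $\alpha<21$, and for $k=4$ if and only if $\alpha<12$.}

\medskip
For $k=3$ and $\alpha=21$, one non-Pareto solution is
\[
g(y)=e^{y/21}\Big[1+\frac1{49}\cos\Big(\frac{20\sqrt6}{21}\,y\Big)\Big].
\]
The slope of the exponential distribution can also admit oscillations at the smallest lag that Theorem 2 allows, though only for late records.

\medskip
{\bf Corollary 3.} {\it The identity
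\[
E[R_{m+1}-R_m\,|\,R_{m+6}]=\frac{R_{m+6}}{m+6}\qquad\mbox{a.s.}
\]
has an oscillating solution if and only if $m\ge888$.}

\medskip
Finally, we return to (\ref{two}). Conditioning on $R_{m-k}=g(a)$ is understood as conditioning on $S_{m-k}=a$. One value of this covariate leads to a problem of type (\ref{later}). A second value already removes all oscillations and all shapes except $1$ and $1/2$.

\medskip
{\bf Theorem 4.} {\it Let $F$ be continuous and $0<a_1<a_2$. The regression (\ref{two}) is a.s.\ affine in $v$ for both $u=g(a_1)$ and $u=g(a_2)$ if and only if
\[
g(y)=\theta+A(y-a_1)+B(y-a_1)^2,\qquad y>a_1,
\]
where $A,B\ge0$, $A+B>0$, and $B=0$ unless $k=r$. In that case it equals $(n-m)(v-u)/(n-m+k+r)$ for all $u=g(a)$ with $a>a_1$.}

\medskip
This amends the list of two distributions in Theorem 2 of Yanev and Ahsanullah (2009). The shape $1/2$ requires $k=r$, and then the laws with $g(y)=Ay+By^2$ and $A,B>0$ have the same regression. We do not use any result of that paper.

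Sections 2 to 5 contain the proofs. In all of them we write $P(z)=\prod_{l=1}^p(1+z/\mu_l)$, noting that $\mu_l\ge\nu$, and
\[
W(z)=cP(z)Q(z)-Q(z)+1 .
\]
In the half-plane $\Re z>-\nu$, the zeros of the polynomial $W$ are the roots of $\chi(z)=c$, with the same multiplicities.

\section{Proof of Theorem 1}

We first verify the statement about real roots. On $(-\nu,\infty)$ put
\[
\phi=P\,(\chi-c)=1-1/Q-cP .
\]
There $P$ is increasing and convex, $(1/Q)'<0$, and $(1/Q)''>0$. Also $\phi(0)=-c$ and $\phi(-\nu+)=-\infty$. If $c\le0$, then $\phi'>0$, so there is one simple root, and it lies in $(-\nu,0]$. If $c>0$, then $\phi''<0$, and $\phi$ is negative on $(-\nu,0]$ and near $\infty$. Its maximum has the sign of $c^*-c$. This gives the statement, and shows that for $0<c\le c^*$ we have $\chi\ge c$ exactly on $[z_1,z_2]$.

The next lemma is a standard fact of Pringsheim--Landau type.

\medskip
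{\bf Lemma 1.} {\it Let $f(t)=\sum_z\pi_z(t)e^{zt}$ be a non-empty finite sum with distinct exponents $z$ and non-zero polynomials $\pi_z$. Let $\sigma$ be the least real part of an exponent. Then $e^{-\sigma t}f(t)$ does not tend to zero as $t\to-\infty$. If $f(t)\ge0$ for $t<0$, then $\sigma$ is itself an exponent and $\int_{-\infty}^0e^{-\sigma t}f(t)\,dt=\infty$.}

\medskip
{\bf Proof.} Let $j$ be the largest degree of $\pi_z$ with $\Re z=\sigma$. As $t\to-\infty$,
\[
h(t)=|t|^{-j}e^{-\sigma t}f(t)=\sum_\tau \beta_\tau e^{i\tau t}+o(1),
\]
where the sum is finite and not all $\beta_\tau$ vanish. The mean of $h(t)e^{-i\tau t}$ over $[-L,-1]$ tends to $\beta_\tau$ as $L\to\infty$. This proves the first claim. If $h\ge0$, it also gives $\beta_0\ge|\beta_\tau|$ for all $\tau$. Hence $\beta_0>0$, and the other claims follow.

\medskip
{\bf Proof of Theorem 1.} We put both problems in the form
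\be\label{conv}
E[G(t-Y)-G(t-Y-Z)]=cG(t)+d\qquad\mbox{for a.e. }t\in I .
\ee
For (\ref{later}) take $G(t)=g(e^t)$, $I=\mathbb R$, $Y=\log(S_{n+r}/S_n)$ and $Z=\log(S_n/S_m)$, and condition on $\log S_{n+r}=t$. Recall that the variables $\log(S_{l+1}/S_l)$, $l<n+r$, are exponential with rates $l$, and are independent of each other and of $S_{n+r}$. For (\ref{earlier}) take $G(t)=-g(-t)$, $I=(-\infty,0)$, $Y=S_m-S_{m-k}$ and $Z=S_n-S_m$, and condition on $S_{m-k}=-t$. In both cases $G$ is strictly increasing, $Y$ and $Z$ are independent sums of independent exponential variables, and
\[
Ee^{-zY}=1/P(z),\qquad Ee^{-zZ}=1/Q(z),\qquad \Re z>-\nu .
\]

{\bf Sufficiency.} Assume (\ref{conv}). Its left-hand side is $\int\Pr(Y<w<Y+Z)\,\gamma(dw)$, where $\gamma$ is the Stieltjes measure of $w\mapsto-G(t-w)$ on $[0,\infty)$. By lack of memory, $\Pr(Y<w\,|\,Y>w-1)\ge\Pr(Y<1)$ for $w\ge1$. Hence for such $w$
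\[
\Pr(Y<w<Y+Z)\ge\Pr(Y>w)\Pr(Y<1)\Pr(Z>1).
\]
It follows that
\be\label{int}
\int\Pr(Y+Z>w)\,\gamma(dw)<\infty .
\ee
So $EG(t-Y-Z)$ is finite for almost all $t$, and by monotonicity for all $t\in I$. The same is true when $Y+Z$ is replaced by the sum of some of its exponential terms.

Let $D=d/dt$. If $\xi$ is exponential with rate $\mu$, and $h$ is monotone with $Eh(t-\xi)$ finite, then $(1+D/\mu)Eh(t-\xi)=h(t)$ in the sense of distributions. Applying $P(D)Q(D)$ to (\ref{conv}), we therefore obtain $W(D)G=-d$. Since $W\not\equiv0$, the function $G$ agrees almost everywhere with an exponential polynomial. Being monotone, it agrees with it everywhere. Thus $f=G'$ is a non-zero, non-negative sum as in Lemma 1. Its exponents are zeros of $W$, and the degrees of the $\pi_z$ are less than the multiplicities.

Since $\Pr(Y+Z>w)\ge e^{-\nu w}$, (\ref{int}) gives $\int_{-\infty}^0e^{\nu t}f(t)\,dt<\infty$. By Lemma 1, the least real part of an exponent exceeds $-\nu$ and is itself an exponent. So it is $z_1$ or $z_2$, and in particular $c\le c^*$. If $I=\mathbb R$, Lemma 1 applied to $f(-t)$ shows that the largest real part is also $z_1$ or $z_2$. Hence all exponents are admissible, which is (\ref{form}).

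{\bf Necessity.} For $\Re z>-\nu$ we have
\be\label{eigen}
E\big[e^{z(t-Y)}-e^{z(t-Y-Z)}\big]=\chi(z)e^{zt}.
\ee
Differentiation in $z$ shows that each term of $f=G'$ allowed by (\ref{form}) satisfies (\ref{conv}) with $d=0$. Integration in $t$ then gives (\ref{conv}) for $G$, with some $d$. If the analytic function $f$ is non-negative and not identically zero, then $g$ is strictly increasing and $g(S_1)$ has a continuous distribution. The theorem is proved.

\medskip
The list (\ref{table}) is obtained by integrating (\ref{form}). Note that $(A+Bt)e^{z_1t}\ge0$ on all of $\mathbb R$ forces $B=0$. The values of the regression follow from (\ref{eigen}). If $z$ is a non-real admissible root, then $f(t)=e^{z_1t}+e^{z_2t}+\Re e^{zt}$ is non-negative on $I$ and gives an oscillating solution.

\section{Proof of Theorem 2}

The small lags are handled by two inequalities.

\medskip
{\bf Lemma 2.} {\it Let $0<b_l\le b$ for $1\le l\le p$, and let $w=\prod_{l=1}^p(1+ib_l)$. Then
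\[
|1-\lambda w|\sqrt{1+b^2}>1-\lambda
\]
if $p\le2$ and $\lambda<0$, and also if $p\le4$ and $0<\lambda<1$.}

\medskip
{\bf Proof.} In the first case the left-hand side is at least
\[
\Re[(1-ib_1)(1-\lambda w)]=1-\lambda(1+b_1^2)>1-\lambda .
\]
In the second case the claim is clear if $\Re w\le1$, so let $\Re w>1$. Put $\varphi_l=\arctan b_l$ and $\varphi=\sum\varphi_l\in(0,2\pi)$, so that $\Re w=\cos\varphi/\prod\cos\varphi_l$. If $\varphi\le\pi/2$, then $\cos\varphi\le\prod\cos\varphi_l$, contrary to $\Re w>1$. Hence $\varphi>3\pi/2$ and $p=4$. Now
\[
\frac\pi2-\varphi_1<\sum_{l=1}^4\Big(\frac\pi2-\varphi_l\Big)=2\pi-\varphi<\frac\pi2 .
\]
The distance from $1$ to the line $\mathbb Rw$ is therefore $\sin(2\pi-\varphi)>\cos\varphi_1\ge(1+b^2)^{-1/2}$, which proves the lemma.

\medskip
{\bf Proof of Theorem 2. Absence of oscillations.} The roots are the solutions of $Q(z)(1-cP(z))=1$. Let $z=\sigma+i\tau$ with $\sigma>-\nu$ and $\tau>0$. Put $b_l=\tau/(\sigma+\mu_l)$ and $b=\tau/(\sigma+\nu)$, so that $b_l\le b$. Then
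\[
P(z)=P(\sigma)w,\qquad |Q(z)|\ge Q(\sigma)\sqrt{1+b^2}.
\]
We claim that
\be\label{ineq}
|Q(z)(1-cP(z))|>Q(\sigma)(1-cP(\sigma))\ge1
\ee
in each of the following cases:
\[
c=0,\ \sigma\ge z_1;\qquad c<0,\ p\le2,\ \sigma\ge z_1;\qquad c>0,\ p\le4,\ z_1\le\sigma\le z_2 .
\]
The second inequality in (\ref{ineq}) says that $\phi(\sigma)\ge0$, and it implies that $\lambda=cP(\sigma)<1$. The first is obvious for $c=0$, and is Lemma 2 otherwise. So there are no non-real roots in these regions.

For (\ref{earlier}) we must still exclude $\Re z>z_2$ when $c>0$ and $p\le4$. Let $c<c^*$ and fix $\sigma\in(z_1,z_2)$. By (\ref{ineq}) and $\phi(\sigma)>0$, we have $|1-cP|>|1/Q|$ on the whole line $\Re z=\sigma$. The same holds on large semicircles to its right. By Rouch\'e's theorem, $1-cP-1/Q$ and $1-cP$ have equally many zeros in $\Re z>\sigma$. In the open first quadrant $0<\arg P<p\pi/2\le2\pi$, so the zeros of $1-cP$ in this half-plane are real. There is just one, and it is simple. Hence $z_2$ is the only root with $\Re z>\sigma$. For $c=c^*$, a non-real root with $\Re z>z_2$ would persist for slightly smaller $c$, which is impossible.

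{\bf Presence of oscillations.} Let $c\to0$ with a fixed sign, and put $\rho=(\mu_1\cdots\mu_p/|c|)^{1/p}$. Locally uniformly in $\zeta\ne0$,
\[
cP(\rho\zeta)-1+1/Q(\rho\zeta)\to{\rm sgn}(c)\,\zeta^p-1 .
\]
By Hurwitz's theorem, for each $\omega$ with $\omega^p={\rm sgn}(c)$ there is exactly one root of the form
\be\label{large}
z=\rho\,(\omega+o(1)).
\ee
Also $z_1\to0$. For $c>0$ the root with $\omega=1$ is real, so it is $z_2$. If $p\ge5$, then $0<\cos(2\pi/p)<1$, and the root with $\omega=e^{2\pi i/p}$ is admissible for small $c>0$. If $p\ge3$ and $c<0$ is close to zero, the root with $\omega=e^{i\pi/p}$ has $\Re z>z_1$, so it is admissible for (\ref{earlier}).

There remains (\ref{later}) with $c<0$ and $p\ge3$. Here a root is admissible only if it lies on the line $\Re z=z_1$. Let $\zeta_1,\zeta_2,\ldots$ be the zeros of the polynomial $W(z)/(z-z_1)$. None of them equals $z_1$, and $\max_j\Re\zeta_j-z_1$ is continuous in $c<0$. We have just seen that it is positive near $c=0$. As $c\to-\infty$, the zeros of $W$ tend to the simple zeros $-m,\ldots,-(n+r-1)$ of $PQ$, with $z_1\to-m$. So $\max_j\Re\zeta_j-z_1\to-1$. It therefore vanishes for some $c$, and this gives a non-real admissible root.

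Whenever such a root exists, the product $\prod_{i<j}(\zeta_i+\zeta_j-2z_1)$ vanishes. This product is symmetric in the $\zeta_j$, and $c=\chi(z_1)$, so it is a rational function of $z_1$. It is non-zero for $z_1$ near $-m$. Hence it has finitely many zeros, and the proof is complete.

\section{Proof of Theorem 3}

Let $n=m+1$ and put $\mu_0=\nu$. Then
\[
\chi(z)=\frac z\nu\prod_{l=0}^p\Big(1+\frac z{\mu_l}\Big)^{-1}.
\]
For $\sigma>-\nu$, $\sigma\ne0$, we study the equation $\chi(z)=\chi(\sigma)$. Call $\sigma$ {\it critical} if this equation has a root $\sigma+i\tau$ with $\tau>0$. With $b_l=\tau/(\sigma+\mu_l)$ and $b=\tau/\sigma$, the condition is
\be\label{crit}
\prod_{l=0}^p(1+ib_l)=1+ib .
\ee
The key point is that, as $|\sigma|$ grows, roots can cross the line $\Re z=\sigma$ in one direction only.

\medskip
{\bf Lemma 3.} {\it The non-real roots of $\chi(z)=\chi(\sigma)$ are simple. If $\sigma$ is critical, then $\tau$ is unique. If the root $\sigma+i\tau$ is continued to a root $z(\cdot)$ for nearby values of $\sigma$, then $\Re z'(\sigma)-1$ is non-zero and has the sign of $-\sigma$.}

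\medskip
{\bf Proof.} Let $\Lambda=\chi'/\chi$. In the upper half-plane, $z\Lambda(z)=1-\sum_l z/(z+\mu_l)$ has negative imaginary part. So non-real roots are simple. Taking moduli in (\ref{crit}), we get
\be\label{mod}
\prod_{l=0}^p(1+b_l^2)=1+b^2 .
\ee
As functions of $\tau^2$, the left-hand side is strictly convex and the right-hand side is affine, and they agree at zero. Hence $\tau$ is unique.

For $j=0,1,2$ put
\[
L_j=\sum_{l=0}^p\frac{b_l^{\,j+1}}{1+b_l^2}-\frac{b^{\,j+1}}{1+b^2}.
\]
Then $-\tau\Lambda(\sigma+i\tau)=L_0-iL_1$ and $-\tau\Lambda(\sigma)=L_0+L_2$. Since $z'(\sigma)=\Lambda(\sigma)/\Lambda(\sigma+i\tau)$, it follows that
\be\label{speed}
\Re z'(\sigma)-1=\frac{L_0L_2-L_1^2}{L_0^2+L_1^2}.
\ee
If $\sigma<0$, then $b<0<b_l$. So the $L_j$ are the moments of a positive measure with at least two atoms, and (\ref{speed}) is positive by the Cauchy--Schwarz inequality.

If $\sigma>0$, put $x=\log(1+b^2)$ and $x_l=\log(1+b_l^2)$. By (\ref{mod}), $x=\sum x_l$. We have $L_j=\sum_l h_j(x_l)-h_j(x)$, where $h_j(x)=(e^x-1)^{(j+1)/2}e^{-x}$. For all $x>0$,
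\[
\frac{xh_0'(x)}{h_0(x)}=\frac{x}{2(e^x-1)}-\frac x2<1,\qquad
\frac{xh_2'(x)}{h_2(x)}=\frac{3x}{2(e^x-1)}+\frac x2>\frac x2\coth\frac x2>1 .
\]
Thus $h_0(x)/x$ is strictly decreasing and $h_2(x)/x$ is strictly increasing. Hence $L_0>0>L_2$, and (\ref{speed}) is negative. The lemma is proved.

\medskip
{\bf Proof of Theorem 3.} Let $N(\sigma)$ be the number of roots of $\chi(z)=\chi(\sigma)$ with $\Im z>0$ and $\Re z>\sigma$. On each of the intervals $(-\nu,0)$ and $(0,\infty)$, the zeros of $W$ with $c=\chi(\sigma)$ vary continuously with $\sigma$. The number of real zeros in $(-\nu,\infty)$, counted with multiplicity, is constant, and these zeros also vary continuously. So no non-real zero can reach that part of the real axis. Therefore $N$ is locally constant at non-critical points. By Lemma 3 the critical points are isolated, and $N$ drops by exactly one when $|\sigma|$ increases to a critical value. It remains to find $N$ near the ends of the two intervals.

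Let $\sigma\to0$, so that $c\to0$ with the sign of $\sigma$. The zeros of $W$ are $\sigma$ and the $p$ roots (\ref{large}). The latter satisfy $z^p\prod_{l=0}^p(1+\mu_l/z)=\mu_1\cdots\mu_p/c$, whence
\[
z=\rho\omega-\frac1p\sum_{l=0}^p\mu_l+o(1).
\]
So for small $|\sigma|$, $N(\sigma)$ counts the numbers $\omega=e^{ij\pi/p}$ with $0<j<p/2$ and $(-1)^j\sigma>0$.

If $\sigma\to\infty$, then $c\to0+$ and $\sigma=z_2\sim\rho$. By (\ref{large}), all non-real roots have $\Re z<\sigma$. If $\sigma\to-\nu$, then $c\to-\infty$. For (\ref{later}), the other zeros tend to $-m-1,\ldots,-m-r$. For (\ref{earlier}), the equation $(1+z)^{k+1}=z/c$ gives $1+z=(1+\sigma)(\omega+o(1))$, with one root for each $\omega$ satisfying $\omega^{k+1}=1$. In both cases all non-real roots again have $\Re z<\sigma$.

Hence there is one positive critical point for each even $j\le J$, one negative critical point for each odd $j\le J$, and no others. Label them $\sigma_1,\ldots,\sigma_J$ accordingly. The number of roots with $\Im z>0$ and $\Re z\ge\sigma$ is then $\#\{j:0<\sigma/\sigma_j\le1\}$, while $N(\sigma)=\#\{j:0<\sigma/\sigma_j<1\}$. For $c\ne0$, taking $\sigma=z_1$ gives the count for (\ref{earlier}). Subtracting $N(z_2)$ gives the count for (\ref{later}). For $c=0$ both counts are zero, in agreement with Theorem 2(i).

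In the case of (\ref{earlier}), all the $b_l$ have a common value $b_0$, and (\ref{crit}) reads $(1+ib_0)^{k+1}=1+ib_0(1+1/\sigma)$. This gives $\Re(1+ib_0)^{k+1}=1$ and (\ref{explicit}). Distinct critical points give distinct values of $b_0$. Now $\Re(1+ib)^{k+1}-1$ is a polynomial of degree $J+1$ in $b^2$ which vanishes at zero. So these $J$ values are all of its positive roots. The theorem is proved.

\medskip
{\bf Proof of Corollary 2.} Here $z_1=-1/\alpha$ and $\theta=0$, so the non-oscillating solutions are the Pareto distributions of index $\alpha$. For $k\le2$ there are no others. For $k=3$ we have $J=1$ and $b^2=6$, and (\ref{explicit}) gives $\sigma_1=-1/21$. For $k=4$ we have $J=1$, $b^2=2$ and $\sigma_1=-1/12$. By Theorem 3, oscillating solutions exist if and only if $\alpha\ge-1/\sigma_1$. They can be shifted so that $d=0$.

\medskip
{\bf Proof of Corollary 3.} Here $J=2$ and $c=\chi(1)=1/(m+6)$. By Theorem 3, oscillating solutions exist if and only if $\chi(\sigma)\ge\chi(1)$, where $\sigma=\sigma_2$. Put $M=m+\sigma+5/2>7/2$ and
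\[
V(x)=(x^2-1/4)(x^2-9/4)(x^2-25/4).
\]
Equation (\ref{crit}) becomes $V(M+i\tau)=V(M)(1+i\tau/\sigma)$. Its real part is
\be\label{quad}
\tau^4-\Big(15M^2-\frac{35}4\Big)\tau^2+15M^4-\frac{105}2M^2+\frac{259}{16}=0 .
\ee
After $\tau^4$ is eliminated by (\ref{quad}), its imaginary part is
\[
V(M)/\sigma=M(M^2-1/4)(70\tau^2-84M^2+259).
\]
Solving (\ref{quad}), we obtain
\[
\frac1\sigma=\frac{M\,(441M^2-189/4\pm35\sqrt\Delta)}{(M^2-9/4)(M^2-25/4)},\qquad
\Delta=165M^4-\frac{105}2M^2+\frac{189}{16}.
\]
For $M>7/2$ we have $\sqrt{165}\,M^2-3<\sqrt\Delta<\sqrt{165}\,M^2$. So the minus sign would make $\sigma$ negative. With the plus sign, the bracket in the numerator lies between $\kappa M^2-153$ and $\kappa M^2$, where $\kappa=441+35\sqrt{165}=890.58\ldots$ Consequently,
\be\label{bounds}
\frac\kappa M<\frac1\sigma<\frac\kappa M\Big(1-\frac{25}{4M^2}\Big)^{-2}.
\ee
The first inequality gives $\sigma<(m+5/2)/(\kappa-1)$. In particular $\sigma<m/5$, and $\sigma<1$ if $m\le887$. If $m\ge888$ and $\sigma<1$, then $M>890$ and $\sigma/M<1/891.5$. The second inequality then gives $1<1.0001\,\kappa/891.5$, which is false. Thus $\sigma\ge1$ if and only if $m\ge888$.

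Since $z\Lambda(z)>1-6z/(z+m)$ for $z>0$, the function $\chi$ is strictly increasing on $(0,m/5]$. So for $m\ge5$ the condition $\chi(\sigma)\ge\chi(1)$ is equivalent to $\sigma\ge1$. For $m\le4$ it fails, because $\chi(\sigma)<\sigma/m<0.01<\chi(1)$. This completes the proof.

\section{Proof of Theorem 4}

Given $S_{m-k}=a$, the subsequent record values form the record sequence of the distribution with $g_a(y)=g(a+y)$. So (\ref{two}) is the left-hand side of (\ref{later}) for $g_a$, with $m$ and $n$ replaced by $k$ and $k+s$, where $s=n-m$. For these indices, with $T=k+s+r$,
\[
\chi(1)=\frac sT,\qquad \chi(2)=\frac{s(2k+s+1)}{T(T+1)} .
\]
Thus $\chi(1)=\chi(2)$ if and only if $k=r$.

{\bf Sufficiency.} By Theorem 1 applied to $g_{a_1}$, the function $g$ is analytic on $(a_1,\infty)$. Hence $yg_{a_2}'(y)$ is analytic at $y=0$. It also has the form (\ref{form}). Subtract from it its Taylor polynomial of degree $K$, where $K$ exceeds the real parts of all the exponents. The difference is an exponential polynomial in $t=\log y$ whose exponents have real parts at most $K$. It is $O(e^{(K+1)t})$ as $t\to-\infty$, so it vanishes by Lemma 1. Therefore $g$ is a polynomial on $(a_2,\infty)$, and by analyticity on $(a_1,\infty)$.

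In particular, $g_{a_1}$ and $g_{a_2}$ are non-oscillating. By (\ref{table}), each is a constant plus at most two monomials with non-negative coefficients. Since $g_{a_2}(y)=g_{a_1}(y+a_2-a_1)$, the polynomial $g_{a_2}$ contains every positive power of $y$ up to its degree. So the degree is at most two. If it is two, then both $1$ and $2$ are roots for the slope at $a_2$, and $k=r$.

{\bf Necessity.} For $a\ge a_1$ we have $g_a(y)=g_a(0+)+A'y+By^2$ for some $A'$. By (\ref{eigen}), the regression equals $(s/T)(v-g_a(0+))$, because either $B=0$ or $\chi(2)=\chi(1)$. For $a>a_1$ we have $g_a(0+)=u$. The theorem is proved.

\end{document}
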